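\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{The Reach of Linear Programs and Riccati Equations in Optimal Control on Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

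\begin{abstract}
\noindent Pates and Rantzer identified a class of cones, here called solvable, on which the Bellman equation has a linear solution. Its basic members come from positive systems and from linear quadratic control. We study how much of the class these two sources generate. A solvable cone is shown to be a limit of solvable polyhedral cones if and only if the Hessian of its one-step value map is almost everywhere a separable tensor. Linear quadratic control with two or more states fails this test. For cones with bounded inputs, series and parallel combinations of polyhedral and linear quadratic stages give no further limits. If the state cone is not simplicial and there are at least three inputs, the limits of all such combinations are nowhere dense among the solvable cones. In all other cases polyhedral cones are dense. Finally, every solvable cone is a limit of solvable cones whose duals are described by second-order cone constraints.
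\end{abstract}

\section*{Notation}

All cones are convex. Proper means closed, pointed and with interior points, and $\cP^*$ is the dual of $\cP$. Closed cones converge if their intersections with the unit ball converge in the Hausdorff metric. We use four standard facts about this convergence \cite{RW}. Duality is continuous. The proper cones form an open set. A compact subset of the interior of the limit eventually lies in the interiors of the converging cones. Slices by an affine subspace through an interior point of the limit converge.

A map $g$ is $\cL$-convex if $x^\top g$ is convex for all $x\in\cL^*$. The symmetric and the positive semi-definite $d\times d$ matrices are denoted by $\Sym^d$ and $\Sym^d_+$.

\section{Introduction}

Let $\cP\subset\R^{n+m}$ be a proper cone, and consider the problem
\begin{align}
  \text{Minimize}\quad&\sum_{t=0}^\infty[s^\top x(t)+r^\top u(t)]\label{eq:problem}\\
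  \text{subject to}\quad& x(t+1)=Ax(t)+Bu(t),\quad (x(t),u(t))\in\cP,\quad x(0)=x_0.\notag
\end{align}
Pates and Rantzer \cite{PR} isolated a property of $\cP$ that makes dynamic programming explicit: the minimum of $\mu^\top u$ subject to $(x,u)\in\cP$ should be a linear function $\phi(\mu)^\top x$ of the state. We call such cones \emph{solvable}. Suppose also that the dynamics preserve feasibility, that $(s,r)\in\intr\cP^*$ and that the cost is finite. They show that the optimal cost is then $\lambda^\top x_0$, where
\[
\lambda=s+A^\top\lambda+\phi(r+B^\top\lambda),
\]
and that $\lambda$ is found by a convex program over $\cP^*$.

For the semi-definite cone this is the Riccati equation \cite{Kalman}. For a polyhedral cone the convex program is a linear program, as in the theory of positive systems \cite{Rantzer,LiRantzer} and the closely related shortest path problems \cite{ORT}. Further sufficient conditions and examples appear in \cite{LiBertsekas,AL}. The paper \cite{PR} ends with the hope that combinations of such cones will unite the flexibility of linear quadratic control with the scalability of positive systems. This raises two questions. Which solvable problems can be approximated by solvable linear programs? And do combinations of the known cones generate all solvable cones?

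The first question is not settled by the density of polyhedral cones, since a polyhedral approximation of a solvable cone need not be solvable. Theorem~\ref{thm:poly} gives a complete answer, without smoothness assumptions. The obstruction is local: the Hessian of $-\phi$ must be a separable tensor, in the sense of quantum information theory \cite{Werner,Horodecki}. It does not diminish as the number of facets grows. This contrasts with ordinary polyhedral approximation \cite{BN}, where accuracy is only a matter of size.

Theorems~\ref{thm:net} and~\ref{thm:generic} answer the second question. If the state cone is simplicial or $m\le2$, polyhedral cones alone are dense. In every other case, the limits of all combinations of polyhedral and linear quadratic stages are nowhere dense. Theorem~\ref{thm:soc} then exhibits a class that is dense, in which $\phi$ is pieced together from quadratics. The examples include a sharp bound on how well solvable polyhedral cones can imitate a single-input linear quadratic regulator, and an explicit Bellman equation that lies outside the closure of all the combinations.

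Several ideas have precedents. Solvability says that the input set depends Minkowski linearly on the state, and for polytopes such families are described by McMullen's type cones \cite{McMullen}. Chon\'e and Le Meur \cite{CLM} observed that limits of convex piecewise affine functions on meshes with few directions satisfy extra differential inequalities. Here the mesh is free, and the inequalities arise because one mesh must serve all states. Our approximation adapts the corrugations of Nash \cite{Nash}. A related construction, for scalar functions and a different purpose, is given in \cite{ABC}. We also use Alberti's rank-one theorem \cite{Alberti} and the theorem of Aubrun, Lami, Palazuelos and Pl\'avala on tensor products of cones \cite{ALPP}.

\section{Main Results}

For a proper cone $\cP\subset\R^{n+m}$, the \emph{state cone} $\cK$ is the closure of the projection of $\cP$ onto the $x$-space. Thus $\cK^*=\{\lambda:(\lambda,0)\in\cP^*\}$. Let $\cD$ be the projection of $\intr\cP^*$ onto the $\mu$-space. It is the interior of the dual of $\{u:(0,u)\in\cP\}$. We say that $\cP$ has \emph{bounded inputs} if this last cone is $\{0\}$, that is, if $\cD=\R^m$.

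\begin{defn}
A proper cone $\cP$ is \emph{solvable} if there is a map $\psi:\cD\to\R^n$ such that
\[
\cC_\mu:=\{\lambda:(\lambda,\mu)\in\cP^*\}=\psi(\mu)+\cK^*\qquad\text{for all }\mu\in\cD.
\]
\end{defn}

By \cite[Theorem~2]{PR}, this is equivalent to $\min\{\mu^\top u:(x,u)\in\cP\}=-\psi(\mu)^\top x$ for all feasible $x$, so $\psi=-\phi$. Only $\mu\in\cD$ occur in \eqref{eq:problem} when $(s,r)\in\intr\cP^*$. Since $\cC_\mu$ has interior points, the state cone of a solvable cone is proper. We fix $\lambda_0\in\intr\cK^*$. The map $\psi$ is positively homogeneous and $\cK^*$-convex.

We regard a Hessian as a quadratic map $H(v)=\sum_{ij}H_{ij}v_iv_j$ with $H_{ij}=H_{ji}\in\R^n$, and put $\langle W,H\rangle=\sum_{ij}W_{ij}^\top H_{ij}$.

\begin{defn}
A quadratic map $H:\R^m\to\R^n$ is \emph{separable} if it is a finite sum
\[
H(v)=\sum_k\lambda_k\,(a_k^\top v)^2,\qquad\lambda_k\in\cK^*,\quad a_k\in\R^m.
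\]
The cone of separable maps is denoted by $\cS$. A quadratic map $W$ with values in $\cK$ is called a \emph{witness}. It is \emph{strict} if $W(v)\in\intr\cK$ for all $v\ne0$.
\end{defn}

The cone $\cS$ has a compact base and is therefore closed. For $H$ as above, $\langle W,H\rangle=\sum_k\lambda_k^\top W(a_k)$. Hence the witnesses form the dual cone of $\cS$, and the strict ones are dense in it. The map $v\mapsto|v|^2\lambda_0$ lies in $\intr\cS$, because it pairs positively with every non-zero witness.

The components of a $\cK^*$-convex map $g$ are differences of convex functions. Its distributional Hessian $D^2g$ is therefore a measure. We write $\nabla^2g$ for the density of the absolutely continuous part.

\begin{lem}\label{lem:singular}
If $g$ is $\cK^*$-convex on an open convex set, then the singular part of $D^2g$ takes values in $\cS$.
\end{lem}

\begin{proof}
Alberti's theorem \cite{Alberti} states that the singular part of the derivative of a vector-valued function of bounded variation has a density of rank one with respect to its total variation. Applied to $\nabla g$, it gives a density $H_{ij}=b_ia_j$ with $b_i\in\R^n$ and $0\neq a\in\R^m$. Symmetry forces $H(v)=\lambda(a^\top v)^2$. Convexity of $x^\top g$, for $x$ in a countable dense subset of $\cK$, gives $\lambda\in\cK^*$ almost everywhere.
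\end{proof}

\begin{lem}\label{lem:limit}
Suppose that solvable cones $\cP_k$ converge to a proper cone $\cP$. Then $\cP$ is solvable, $\cK_k\to\cK$, and $\psi_k\to\psi$ uniformly on compact subsets of $\cD$.
\end{lem}

\begin{proof}
Each compact subset of $\cD$ eventually lies in $\cD_k$. For $\mu\in\cD$, the slices $\psi_k(\mu)+\cK_k^*$ converge to $\cC_\mu$. For large $k$ they contain a fixed $\lambda\in\intr\cC_\mu$, and with it the ray from $\psi_k(\mu)$ through $\lambda$. Since $\cC_\mu$ contains no line, $\psi_k(\mu)$ is bounded.

If $\bar\lambda$ is an accumulation point, then a subsequence of $\cK_k^*$ converges to $\cC_\mu-\bar\lambda$. This set is thus a cone, and so equals its recession cone $\cK^*$. As $\cK^*$ is pointed, $\bar\lambda$ is unique. Hence $\cP$ is solvable, $\cK_k\to\cK$ and $\psi_k\to\psi$ pointwise. For $x\in\intr\cK$ the functions $x^\top\psi_k$ are eventually convex, so the convergence is locally uniform.
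\end{proof}

We can now say which solvable cones are within reach of linear programming.

\begin{thm}\label{thm:poly}
For a solvable cone $\cP$, the following statements are equivalent:
\begin{itemize}
\item[$(i)$] $\cP$ is a limit of solvable polyhedral cones.
\item[$(ii)$] $\nabla^2\psi(\mu)$ is separable for almost every $\mu\in\cD$.
\item[$(iii)$] For every witness $W$, the measure $\langle W,D^2\psi\rangle$ is non-negative.
\end{itemize}
If they hold, the polyhedral cones can be chosen to contain $\cP$.
\end{thm}

The main step is the next lemma. Consider a continuous map that is smooth on each simplex of a triangulation. When a wall is crossed in the direction of its unit normal $\nu$, the derivative changes by $j\nu^\top$ for some $j\in\R^n$, which we call the \emph{jump}. If all jumps, and all values of the Hessians of the pieces, lie in a closed cone $\cL$, then the map is $\cL$-convex on every open convex subset of its domain.

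\begin{lem}\label{lem:corr}
Let $g_0$ be smooth near a compact convex set $\Omega\subset\R^m$, with $\nabla^2g_0\in\intr\cS$ on $\Omega$. Then on a convex neighbourhood of $\Omega$ there are continuous piecewise affine maps $g$, with finitely many pieces and all jumps in $\intr\cK^*$, for which $g-g_0$ and $\nabla g-\nabla g_0$ are uniformly as small as desired.
\end{lem}

\begin{proof}
See Appendix~\ref{app:corr}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
$(ii)\Longleftrightarrow(iii)$: This follows from Lemma~\ref{lem:singular} and duality, applied to a countable dense set of witnesses.

$(i)\Longrightarrow(iii)$: For a solvable polyhedral cone $\cP_k$, the map $\psi_k$ is piecewise linear. It therefore satisfies $(ii)$, and hence $(iii)$, with respect to $\cK_k$. By Lemma~\ref{lem:limit}, a strict witness $W$ for $\cK$ is a witness for $\cK_k$ when $k$ is large, and the inequality $\langle W,D^2\psi_k\rangle\ge0$ passes to the limit. Strict witnesses are dense, so $(iii)$ holds.

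$(iii)\Longrightarrow(i)$: Let $E\subset\intr\cP^*$ be finite. We construct a proper polyhedral cone $\cQ$ with $E\subset\cQ\subset\cP^*$ whose dual is solvable. As $E$ increases to a dense set, the cones $\cQ^*\supset\cP$ converge to $\cP$.

\emph{Step 1: a compact set of costs.} If $\cD=\R^m$, put
\[
\cD'=\R^m,\qquad N(\mu)=\|\mu\|_\infty,\qquad\Omega=\{N\le1\}.
\]
Otherwise $0\notin\cD$. In that case let $\cD'$ be a full-dimensional cone generated by finitely many points of $\cD$, including the $\mu$-components of $E$. This cone is pointed. Take a linear $N$ that is positive on $\cD'\setminus\{0\}$, and put $\Omega=\cD'\cap\{N=1\}$. In both cases $\Omega$ is a polytope in $\cD$.

\emph{Step 2: smoothing.} Let $\psi_\sigma$ be the convolution of $\psi$ with a smooth probability density supported in the ball of radius $\sigma$. Fix $R>\max_\Omega|\mu|$ and set
\[
g_0(\mu)=\psi_\sigma(\mu)+\delta(R^2+|\mu|^2)\lambda_0.
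\]
By $(iii)$ we have $\nabla^2\psi_\sigma\in\cS$, so $\nabla^2g_0\in\intr\cS$. The map $\psi$ is Lipschitz near $\Omega$, and $\nabla\psi(\mu)\mu=\psi(\mu)$ almost everywhere. Hence both $\psi_\sigma-\psi$ and $\psi_\sigma-\nabla\psi_\sigma\,\mu$ are $O(\sigma)$ on $\Omega$. Given $\delta>0$, we can thus choose $\sigma$ so small that
\begin{equation}\label{eq:strict}
g_0-\psi\in\intr\cK^*,\qquad g_0-\nabla g_0\,\mu\in\intr\cK^*\qquad\text{on }\Omega.
\end{equation}
Moreover $g_0-\psi$ is as small as we like when $\delta$ is small.

\emph{Step 3: restoring homogeneity.} Take $g$ from Lemma~\ref{lem:corr}, so close to $g_0$ that each piece of $g$ satisfies \eqref{eq:strict}. Define
\[
h(\mu)=N(\mu)\,g\big(\mu/N(\mu)\big)\quad\text{on }\cD',\qquad h(0)=0.
\]
For small $\delta$ we have $\lambda-h(\mu)\in\intr\cK^*$ for all $(\lambda,\mu)\in E$. Choose a proper polyhedral cone $\cL\subset\cK^*$ that contains these vectors, the jumps of $g$, and the values of $g-\nabla g\,\mu$ on $\Omega$.

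Let $x\in\cL^*$. Then $x^\top g$ is convex, so $G(t,\mu)=t\,x^\top g(\mu/t)$ is sublinear on the cone over $\Omega$. If $N$ is linear, this says that $x^\top h$ is sublinear. If $N=\|\cdot\|_\infty$, note that $\partial_tG$ is a value of $x^\top(g-\nabla g\,\mu)$ and so is non-negative. As $N$ is sublinear, $x^\top h(\mu)=G(N(\mu),\mu)$ is again sublinear. Therefore
\begin{equation}\label{eq:Q}
\cQ=\{(\lambda,\mu):\mu\in\cD',\ \lambda-h(\mu)\in\cL\}
\end{equation}
is the intersection of the epigraphs of finitely many piecewise linear sublinear functions $x^\top h$, one for each extreme ray of $\cL^*$. It is a polyhedral cone with interior points, and it contains $E$. It lies in $\cP^*$, because $h-\psi\in\cK^*$ and $\cL\subset\cK^*$. Its slices are $h(\mu)+\cL$, so $\cQ^*$ is solvable.
\end{proof}

We next allow linear quadratic control as an ingredient. A \emph{linear quadratic cone} is a cone
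\begin{equation}\label{eq:lq}
\left\{\begin{bmatrix}X&U_1\\U_1^\top&U_2\end{bmatrix}\succeq0\right\}
\end{equation}
with state $X$ and input $(U_1,U_2)$. As shown in \cite{PR}, it is solvable. For the input cost $2\tr(M_1^\top U_1)+\tr(M_2U_2)$ one has $\cD=\{M_2\succ0\}$ and $\psi=M_1M_2^{-1}M_1^\top$.

\begin{defn}
Let each of $\cP_1,\dots,\cP_T$ be a finite product of solvable polyhedral cones and linear quadratic cones, and let $\cK_j$ be the state cone of $\cP_j$. Let $\cK_0\subset\R^n$ be a proper cone. Take linear maps with $A_0\cK_0\subset\cK_1$ and $A_j\cP_j\subset\cK_{j+1}$ for $1\le j<T$, and arbitrary linear maps $O_j$ into $\R^m$. The associated \emph{network} is the closure of the set of pairs $(x,u)$ with $x\in\cK_0$ and
\[
z_j=(x_j,u_j)\in\cP_j,\qquad x_1=A_0x,\qquad x_{j+1}=A_jz_j,\qquad u=O_0x+\sum_{j=1}^TO_jz_j.
\]
\end{defn}

Products are parallel connections and successive stages are series connections. There is no bound on the number or size of the stages. The maps $A_j$ are only required to be positive, so Markov jumps and multiplicative noise are included. Every solvable polyhedral cone is a network.

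\begin{thm}\label{thm:net}
Let the proper cone $\cP$ be a limit of networks. Then $\cP$ is solvable. There is a constant $c$, depending only on $\cK$ and $m$, such that whenever the closed ball of radius $2\rho$ about $\mu_0$ lies in $\cD$,
\begin{equation}\label{eq:bound}
\dist\big(\nabla^2\psi(\mu),\cS\big)\le\frac{c}{\rho^2}\max_{|\mu'-\mu_0|\le2\rho}|\psi(\mu')|
\end{equation}
for almost all $\mu$ with $|\mu-\mu_0|<\rho$. In particular, a proper cone with bounded inputs is a limit of networks if and only if it is a limit of solvable polyhedral cones.
\end{thm}

The reason is that curvature produced by linear quadratic stages cannot be localized. It must be visible at every larger scale, in the following sense.

\begin{lem}\label{lem:net}
A network that is a proper cone is solvable. Its map $\psi$ is a locally uniform limit of $\cK^*$-convex maps $g$ on $\cD$ such that, for almost every $\mu$,
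\begin{equation}\label{eq:second}
x^\top\nabla^2g(\mu)(v)\le x^\top\big[g(\mu+v)+g(\mu-v)-2g(\mu)\big]
\end{equation}
whenever $x\in\cK$ and $\mu\pm v\in\cD$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:net}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Networks close to $\cP$ are proper. By Lemmas~\ref{lem:limit} and~\ref{lem:net}, $\cP$ is solvable, and there are cones $\cK_k\to\cK$ and $\cK_k^*$-convex maps $g_k$ that satisfy \eqref{eq:second} and converge to $\psi$ uniformly on the large ball. Let $b_k$ be the maximum of $|g_k|$ on that ball.

Fix a basis of $\R^n$ in $\intr\cK$. It lies in $\cK_k$ for large $k$. Apply \eqref{eq:second} to these basis vectors with $|v|=\rho$. The left side is non-negative, so we obtain $|\nabla^2g_k|\le cb_k/\rho^2$ almost everywhere on the small ball.

Let $W$ be a strict witness of norm one. For large $k$ it is a witness for $\cK_k$, so Lemma~\ref{lem:singular} gives $\langle W,D^2g_k\rangle\ge-cb_k/\rho^2$ as distributions on the small ball. Let $k\to\infty$ and take the absolutely continuous part. Since $\dist(H,\cS)$ is the supremum of $0$ and the numbers $-\langle W,H\rangle$ over a countable dense set of such $W$, this proves \eqref{eq:bound}.

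If $\cD=\R^m$, take $\mu_0=0$. By homogeneity the right side of \eqref{eq:bound} is $O(1/\rho)$. Letting $\rho\to\infty$ gives statement $(ii)$ of Theorem~\ref{thm:poly}.
\end{proof}

The bound \eqref{eq:bound} tells us how large a part of the solvable cones the networks generate.

\begin{thm}\label{thm:generic}
Fix a proper cone $\cK\subset\R^n$ and $m\ge1$, and consider the set of solvable cones in $\R^{n+m}$ with state cone $\cK$.
\begin{itemize}
\item[$(i)$] If $\cK$ is simplicial or $m\le2$, every member is a limit of solvable polyhedral cones.
\item[$(ii)$] Otherwise, the limits of networks form a nowhere dense subset.
\end{itemize}
\end{thm}

\begin{proof}
$(i)$: The Hessian takes values in $\cK^*$. If $\cK^*$ is generated by a basis, its coordinates in that basis are positive semi-definite forms, so it is separable. By homogeneity, $\mu$ lies in the kernel of $\nabla^2\psi(\mu)$. For $m\le2$ the Hessian therefore has the form $\lambda(a^\top v)^2$ with $\lambda\in\cK^*$. In both cases Theorem~\ref{thm:poly} applies.

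$(ii)$: The limits of networks form a closed set, so it suffices to approximate a given solvable $\cP$ from outside this set. By \cite{ALPP}, the minimal and maximal tensor products of two proper cones differ unless one of the cones is simplicial. For $\cK^*$ and $\Sym_+^{m-1}$, this gives a quadratic map $Q:\R^{m-1}\to\cK^*$ that is not separable.

Write $\mu=(t,w)\in\R\times\R^{m-1}$. Let $\theta$ be smooth and homogeneous of degree zero on $\R^m\setminus\{0\}$, equal to one near $\{|\mu|\le2t\}$ and zero near $\{t\le0\}$. Put
\[
\chi(\mu)=\theta(\mu)\,Q(w)/t+C\max\{|\mu|,2t\}\lambda_0.
\]
On the interior of $\{\theta=1\}$, both terms are locally $\cK^*$-convex. Elsewhere the second term is $C|\mu|\lambda_0$. The Hessians of both terms annihilate $\mu$, and that of $|\mu|$ is positive definite on $\mu^\perp$. So for large $C$, the map $\chi$ is locally $\cK^*$-convex away from the origin, and by continuity it is $\cK^*$-convex on $\R^m$. The same holds for $\chi_\sigma(t,w)=\chi(\sigma t,w)$, and $|\chi_\sigma(\mu)|/|\mu|$ is bounded uniformly in $0<\sigma\le1$.

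Choose a non-zero density point of a subset of $\cD$ on which $\nabla^2\psi$ is bounded. After a linear change of input coordinates, this point is $(1,0)$. The set
\[
\{(\lambda+\eps\chi_\sigma(\mu),\mu):(\lambda,\mu)\in\cP^*\}
\]
is a closed convex cone that tends to $\cP^*$ as $\eps\to0$, uniformly in $\sigma$. For small $\eps>0$ its dual is solvable, with the same $\cK$ and $\cD$ and with the map $\psi+\eps\chi_\sigma$.

Near $(1,0)$, the map $\chi_\sigma$ equals $Q(w)/(\sigma t)$ plus a linear map. Its Hessian in the $w$-directions is $2Q/(\sigma t)$. Hence, on a set of positive measure near $(1,0)$, the Hessian of $\psi+\eps\chi_\sigma$ has distance at least $c'\eps/\sigma-O(1)$ from $\cS$, where $c'>0$. On a fixed ball about $(1,0)$, the right side of \eqref{eq:bound} is bounded independently of $\sigma$. Thus \eqref{eq:bound} fails for small $\sigma$.
\end{proof}

The last theorem shows that quadratics do suffice if they can be glued together along a mesh. A cone is \emph{second-order representable} if it is the projection of a cone defined by finitely many linear and second-order cone constraints. If $\cP^*$ has this property, the convex program of \cite{PR} is a second-order cone program.

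\begin{thm}\label{thm:soc}
Every solvable cone $\cP$ is a limit of solvable cones that contain $\cP$ and have second-order representable duals.
\end{thm}

\begin{proof}
Follow Steps 1 and 2 in the proof of Theorem~\ref{thm:poly}. We still have \eqref{eq:strict}, and $\nabla^2g_0(\mu)(v)\in2\delta|v|^2\lambda_0+\cK^*$. Let $\gamma$ be the piecewise affine interpolant of $t^2/2$ at the integers, and put
\[
q(\mu)=\sum_i\gamma(\mu_i)+\sum_{i<j}\gamma(\mu_i-\mu_j).
\]
The pieces of $q$ form the standard triangulation of the unit cubes, and all jumps of $q$ are at least one. Let $g_\eps$ be the continuous quadratic Lagrange interpolant of $g_0$ on this triangulation scaled by $\eps$. On each simplex, its gradient and Hessian differ from those of $g_0$ by $O(\eps^2)$ and $O(\eps)$. Its jumps are therefore $O(\eps^2)$. Set
\[
g(\mu)=g_\eps(\mu)+\eps^{5/2}q(\mu/\eps)\lambda_0.
\]
The added term and its gradient are $O(\eps^{1/2})$ near $\Omega$, and its jumps are at least $\eps^{3/2}\lambda_0$. So for small $\eps$, the jumps of $g$ and the values of its Hessians on unit vectors lie in a compact subset of $\intr\cK^*$.

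Carry out Step 3 with this $g$, choosing $\cL$ to contain that compact set as well. It remains to represent the epigraph of $x^\top h$ for $x\in\cL^*$. The cone $\cD'$ is a finite union of polyhedral cones on which $N$ is linear and $x^\top h$ is the perspective of one convex quadratic. Over each of them the epigraph is second-order representable. The whole epigraph is a convex cone, so it is the sum of these finitely many parts. Hence \eqref{eq:Q} is second-order representable.
\end{proof}

\section{Examples}

\subsection{Linear Quadratic Control by Linear Programming}

Let $\cK\subset\Sym_+^d$ be a proper cone of state covariances, and let $\cP_\cK$ consist of the matrices \eqref{eq:lq} with $X\in\cK$, for any positive number of inputs. This cone is solvable, with $\psi=M_1M_2^{-1}M_1^\top$ as before. Of special interest is the cone $\cK_\kappa$ generated by the matrices
\[
X_y=|y|^2I+(\kappa-1)yy^\top,\qquad y\in\R^d,
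\]
which have condition number $\kappa>1$.

\begin{prop}\label{prop:lq}
The cone $\cP_\cK$ is a limit of solvable polyhedral cones if and only if there are finitely many $v_i\in\R^d$ and $\Lambda_i\in\cK^*$ with
\begin{equation}\label{eq:mix}
X=\sum_i\tr(\Lambda_iX)\,v_iv_i^\top\qquad\text{for all }X\in\Sym^d.
\end{equation}
For $d\ge2$, this fails when $\cK=\Sym^d_+$, and it holds for $\cK=\cK_\kappa$ exactly when $\kappa\le3$.
\end{prop}

\begin{proof}
The Hessian of $\psi$ in the direction $(H_1,H_2)$ is $2\sum_kw_kw_k^\top$, where the $w_k$ are the columns of $(H_1-M_1M_2^{-1}H_2)M_2^{-1/2}$. These columns depend linearly on the direction and can be assigned freely. The Hessian is therefore separable if and only if $H(v)=vv^\top$ is separable, which is \eqref{eq:mix}.

Write $v^\perp=(-v_2,v_1,0,\dots,0)$. The witness $W(v)=X_{v^\perp}$ gives $\langle W,H\rangle=3-\kappa$. So \eqref{eq:mix} fails if $\cK\supset\cK_\kappa$ for some $\kappa>3$. Conversely, for $v$ uniformly distributed on the unit sphere,
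\begin{equation}\label{eq:design}
(\tr Y)I+2Y=d(d+2)\,\mathbb{E}\big[(v^\top Yv)\,vv^\top\big].
\end{equation}
By Carath\'eodory's theorem, the expectation can be replaced by a finite average. The left side maps $\Sym^d_+$ bijectively onto $\cK_3$. This gives \eqref{eq:mix} for $\cK_3$, and so for its subcones $\cK_\kappa$ with $\kappa\le3$.
\end{proof}

The failure can be measured exactly. Take a single input with cost $U_2+2\mu^\top U_1$. On the semi-definite cone, optimal feedback lowers this cost from zero by $\mu^\top X\mu$. Let $b(X,\mu)$ be the reduction that is achieved on a smaller cone.

\begin{prop}\label{prop:sharp}
Let $d\ge2$, $\kappa\ge3$ and $\eps>0$. Suppose that a solvable polyhedral cone in $\Sym^{d+1}_+$ has a state cone containing $\cK_\kappa$, and that
\begin{equation}\label{eq:eff}
b(X_y,\mu)\ge\alpha\,\mu^\top X_y\mu-\eps\qquad\text{for }|y|=1,\ |\mu|\le1.
\end{equation}
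Then $\alpha\le3(1+\eps)/\kappa$. Conversely, some such cone satisfies \eqref{eq:eff} with $\alpha=3/\kappa$.
\end{prop}

\begin{proof}
Restrict $\mu$ to the plane of the first two coordinates. There $\mu\mapsto\psi(\mu,1)$ is piecewise affine and $\cK^*$-convex, so by Lemma~\ref{lem:singular} its Hessian pairs non-negatively with the witness $W(v)=X_{v^\perp}$. Test this inequality against $\max\{1-|\mu|,0\}$, which is allowed by mollification. Let $\nu$ and $\tau$ be the radial and tangential unit vectors at angle $\vartheta$. The Hessian of the test function is $-\tau\tau^\top/|\mu|$ on the unit disc, plus $\nu\nu^\top$ times arc length on the unit circle. Since $W(\tau)=X_\nu$ and $W(\nu)=X_\tau$, we obtain
\[
\int_0^{2\pi}b(X_\tau,\nu)\,d\vartheta\ge\int_0^{2\pi}\!\!\int_0^1b(X_\nu,t\nu)\,dt\,d\vartheta.
\]
On the left, $b(X_\tau,\nu)\le\nu^\top X_\tau\nu=1$. On the right, $b(X_\nu,t\nu)\ge\alpha\kappa t^2-\eps$. Hence $1\ge\alpha\kappa/3-\eps$.

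For the converse, let $\Theta$ be the linear map with $\Theta(X_y)=|y|^2I+2yy^\top$. By \eqref{eq:design}, $\Theta(X)=\sum_i\ell_i(X)v_iv_i^\top$ with unit vectors $v_i$ and linear forms $\ell_i$ that are non-negative on $\cK_\kappa$. For $0<\delta<1$, the matrix $X-(1-\delta)\Theta(X)$ is positive definite on $\cK_\kappa\setminus\{0\}$. Choose a polyhedral cone $\cK\supset\cK_\kappa$ on which this matrix is positive semi-definite and all $\ell_i$ are non-negative. Let $k$ range over a finite grid in $[-1,1]$, and consider all matrices
\[
\sum_{i,k}p_{ik}\begin{bmatrix}v_i\\k\end{bmatrix}\begin{bmatrix}v_i\\k\end{bmatrix}^\top+\begin{bmatrix}X-(1-\delta)\Theta(X)&0\\0&p_0\end{bmatrix}
\]
with $X\in\cK$, $p_0\ge0$, $p_{ik}\ge0$ and $\sum_kp_{ik}=(1-\delta)\ell_i(X)$. They form a proper polyhedral cone in $\Sym^{d+1}_+$ with state $X$. It is solvable, since the best $k$ for each $i$ does not depend on $X$. As $\delta\to0$ and the grid is refined, $b(X_y,\mu)$ tends uniformly to $\mu^\top\Theta(X_y)\mu$, which is at least $(3/\kappa)\,\mu^\top X_y\mu$.
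\end{proof}

The fraction $3/\kappa$ depends neither on the dimension nor on the size of the linear program, and it tends to zero as the covariances become singular.

\subsection{A Greedy Regulator on a Polyhedral Cone}

In the positive systems example of \cite{PR}, and in the construction above, the input set has the form $\sum_i(\lambda_i^\top x)\,C_i$ with fixed convex sets $C_i$ and $\lambda_i\in\cK^*$. The Hessian of such a cone is clearly separable. The converse fails, which is why Theorem~\ref{thm:poly} needs a local construction.

Let the state be a non-decreasing submodular function $f$ on the subsets of $\{1,2,3\}$, with $f(\emptyset)=0$. Let the input set be the polymatroid
\[
P(f)=\Big\{u\ge0:\sum_{i\in S}u_i\le f(S)\text{ for all }S\Big\}.
\]
The greedy algorithm \cite{Edmonds} minimizes $\mu^\top u$ by a rule that is linear in $f$. This polyhedral cone is therefore solvable. Put $f_k(S)=\min\{|S|,k\}$ and $f_{jk}(S)=\min\{|S\cap\{j,k\}|,1\}$. Then
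\[
f_1+f_2=f_{12}+f_{13}+f_{23}.
\]
Suppose that $P(f)=\sum_i\lambda_i(f)C_i$ with all $\lambda_i\in\cK^*$. If $\lambda_i(f_1)>0$, then $\lambda_i(f_{jk})>0$ for some pair $jk$. Up to scale, $C_i$ is then a Minkowski summand of both the tetrahedron $P(f_1)$ and the triangle $P(f_{jk})$. A summand of a simplex is a point or a homothetic copy \cite{McMullen}, so $C_i$ is a point. This would make $P(f_1)$ a point, which is false.

\subsection{A Bellman Equation Beyond All Networks}

Let $d\ge3$. Take the state $X\in\Sym^d_+$ and the input $u\in\R^d$, and define
\[
\cP^*=\{(\Lambda,\mu):\Lambda\succeq\psi(\mu)\},\qquad\psi(\mu)=2|\mu|I-\frac{\mu\mu^\top}{|\mu|},\qquad\psi(0)=0.
\]
For $|\mu|=1$ and $v\perp\mu$,
\[
\nabla^2\psi(\mu)(v)=2|v|^2I-2vv^\top+|v|^2\mu\mu^\top\succeq0.
\]
So $\psi$ is $\Sym^d_+$-convex. Since also $\psi(\mu)\succeq|\mu|I$, the cone $\cP$ is proper and solvable, with bounded inputs. Consider feasibility-preserving dynamics $X\mapsto\mathcal{A}(X)+\sum_iu_iB_i$ and a stage cost $\tr(SX)+r^\top u$ with $(S,r)\in\intr\cP^*$. The Bellman equation reads
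\[
\Lambda=S+\mathcal{A}^*(\Lambda)-2|\mu|I+\frac{\mu\mu^\top}{|\mu|},\qquad\mu_i=r_i+\tr(B_i\Lambda).
\]
For $\mu\ne0$ and $e=\mu/|\mu|$, the optimal feedback is
\[
u=2Xe-(2\tr X+e^\top Xe)\,e.
\]

Now let $\Pi$ be the orthogonal projection onto $\mu^\perp$, where $|\mu|=1$, and take the witness $W(v)=\Pi vv^\top\Pi$. A direct computation gives
\[
\langle W,\nabla^2\psi(\mu)\rangle=-(d-1)(d-2)<0.
\]
By Theorems~\ref{thm:poly} and~\ref{thm:net}, this cone is not a limit of networks.

\section{Conclusions}

A single local condition, separability of the Hessian, decides whether a solvable cone can be approximated by solvable polyhedral cones. Linear quadratic control violates it as soon as there are two states. Adding linear quadratic stages gives nothing new among cones with bounded inputs, and leaves a nowhere dense set whenever the state cone is not simplicial and there are at least three inputs. Piecewise quadratic constructions do reach every solvable cone.

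Two matters remain open. For unbounded inputs, \eqref{eq:bound} is only shown to be necessary for approximation by networks. Also, the approximations in Theorems~\ref{thm:poly} and~\ref{thm:soc} use fine meshes in the space of costs, and we make no claim that they are of economical size.

\appendix

\section{Proof of Lemma~\ref{lem:corr}}\label{app:corr}

\begin{proof}
Enlarge $\Omega$ slightly, so that it suffices to construct $g$ on its interior.

\emph{Finitely many directions.} Let $F\subset\Z^m\setminus\{0\}$ be a finite set containing all $e_i$ and $e_i+e_j$. Let $\cS_F$ be the set of maps $\sum_{a\in F}\Lambda_a(a^\top v)^2$ with all $\Lambda_a\in\intr\cK^*$. The forms $(a^\top v)^2$ span all quadratic forms, so $\cS_F$ is open. By openness it increases with $F$. The union of the sets $\cS_F$ is open, convex and dense in $\cS$, and hence equals $\intr\cS$. By compactness, one $\cS_F$ contains $\nabla^2g_0(\mu)$ for all $\mu$ near $\Omega$. Locally the coefficients can be chosen smoothly, by means of a linear right inverse. A partition of unity then gives smooth maps $\Lambda_a$ with
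\[
\nabla^2g_0(\mu)(v)=\sum_{a\in F}\Lambda_a(\mu)(a^\top v)^2,\qquad\Lambda_a(\mu)\in\intr\cK^*.
\]

\emph{A periodic triangulation.} The hyperplanes $a^\top\mu=k$, for $a\in F$ and $k\in\Z$, cut $\R^m$ into polytopes, which we call cells. Each cell lies in a unit cube, so its vertices are distinct modulo $2\Z^m$. Give generic heights to the finitely many classes of vertices modulo $2\Z^m$. On each cell, let $q$ be the lower convex envelope of the heights of its vertices. On a face of a cell, the envelope depends only on the vertices of that face. The envelopes therefore fit together into a continuous $2\Z^m$-periodic function $q$. By genericity, its pieces form a periodic triangulation $\mathcal{T}$ that refines the cells. The jumps of $q$ take finitely many values, and they are positive on all walls that are interior to a cell.

Let $\gamma$ be the piecewise affine interpolant of $t^2/2$ at the integers. For $\mu_0$ near $\Omega$ and $\tau>0$, define
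\[
\Gamma_{\mu_0}(\xi)=\sum_{a\in F}\Lambda_a(\mu_0)\,\gamma(a^\top\xi)+\tau q(\xi)\lambda_0.
\]
This map is affine on each simplex of $\mathcal{T}$. On a wall interior to a cell, its jump is a positive multiple of $\lambda_0$. On any other wall, the jump is a non-empty sum of vectors $|a|\Lambda_a(\mu_0)$, plus $O(\tau)$. Fix $\tau$ so small that all these jumps, for all $\mu_0$, lie in one compact subset of $\intr\cK^*$.

\emph{Corrugation.} The function $\beta(t)=\gamma(t)-t^2/2$ is periodic and bounded. Put
\[
G_\eps(\mu)=g_0(\mu)+\eps^2\sum_{a\in F}\Lambda_a(\mu)\,\beta(a^\top\mu/\eps)+\eps^2\tau q(\mu/\eps)\lambda_0,
\]
and let $g$ be the piecewise affine interpolant of $G_\eps$ on $\eps\mathcal{T}$. There are finitely many simplex shapes. So an error of size $\eta$ at the vertices changes the gradient of the interpolant by $O(\eta/\eps)$. On each simplex, $G_\eps$ differs by $O(\eps^2)$ from a first-order Taylor polynomial of $g_0$. Hence $g-g_0=O(\eps^2)$ and $\nabla g-\nabla g_0=O(\eps)$.

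Finally, consider two adjacent simplices and a point $\mu_0$ on their common wall. On their union, Taylor's formula and the identity $\tfrac12t^2+\eps^2\beta(t/\eps)=\eps^2\gamma(t/\eps)$ give
\[
G_\eps(\mu)=(\text{an affine map})+\eps^2\,\Gamma_{\mu_0}(\mu/\eps)+O(\eps^3),
\]
uniformly in $\mu_0$. Interpolation reproduces the first two terms exactly. The jump of $g$ on the wall is therefore $\eps(j+O(\eps))$, where $j$ is a jump of $\Gamma_{\mu_0}$. For small $\eps$, all jumps of $g$ lie in $\intr\cK^*$.
\end{proof}

\section{Proof of Lemma~\ref{lem:net}}\label{app:net}

\begin{proof}
\emph{Regularization.} Fix $w_j\in\intr\cP_j^*$ and $\eps>0$. For $\mu\in\cD$, minimize
\[
\mu^\top u+\eps\sum_jw_j^\top z_j
\]
over the trajectories of the network that start at $x$. With $A_T=0$ and $\lambda_{T+1}=0$, dynamic programming gives
\[
(\eta_j,\mu_j)=O_j^\top\mu+\eps w_j+A_j^\top\lambda_{j+1},\qquad\lambda_j=\eta_j-\psi_j(\mu_j),
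\]
provided that $\mu_j\in\cD_j$.

We check this condition by backward induction. Take a non-zero $z_j=(0,u_j)\in\cP_j$. Consider the trajectory that is zero before stage $j$, uses $z_j$, and is optimal afterwards. Its cost is $\mu_j^\top u_j$. Its output satisfies $(0,u)\in\cP$, so $\mu^\top u\ge0$. Thus $\mu_j^\top u_j\ge\eps w_j^\top z_j>0$, which shows that $\mu_j\in\cD_j$.

The optimal cost therefore has the form $-g(\mu)^\top x$. It is concave in $\mu$, so $g$ is $\cK_0^*$-convex. As $\eps\downarrow0$, the cost decreases to the infimum of $\mu^\top u$ over all trajectories, which is finite because $\mu\in\cD$. This infimum is then linear in $x$. Hence the network is solvable with $\cK=\cK_0$, and $g\to\psi$. By convexity, the convergence is locally uniform.

\emph{Freezing the polyhedral factors.} For a solvable polyhedral cone, $\psi$ is piecewise linear. On an open piece where $\psi(\mu)=-L^\top\mu$, the minimizing input is the gradient $Lx$ of the optimal value. So there are finitely many admissible linear feedbacks, and for every cost one of them is optimal for all states.

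Let $\pi$ be a choice of one such feedback for each polyhedral factor of the network. Let $-g^\pi(\mu)^\top x$ be the cost when these feedbacks are imposed and only the linear quadratic factors are optimized. The induction above applies again, so all input weights $M_2$ are positive definite. Thus $g^\pi$ is rational, without poles in $\cD$. We have $g-g^\pi\in\cK^*$ everywhere, and at each point $g=g^\pi$ for some $\pi$.

Two different maps $g^\pi$ agree only on a closed null set. Outside these sets, the continuous map $g$ coincides with one $g^\pi$ on a neighbourhood of each point. There the two maps have the same Hessian, while the right side of \eqref{eq:second} is at least as large for $g$ as for $g^\pi$. It suffices to prove \eqref{eq:second} for $g^\pi$.

\emph{Complex costs.} Replace $\mu$ by $\mu+tv$. Let $\lambda_j(t)$ be the cost-to-go under $\pi$, which is rational in $t$, and put $\ell_j(t)=(\lambda_j(t)-\lambda_j(0))/t$. We claim that
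\[
-\im\ell_j(t)\in\cK_j^*\qquad\text{for }\im t>0,
\]
and we argue by backward induction. The total cost vector at stage $j$ is its value at $t=0$ plus $tR(t)$, where $R(t)=O_j^\top v+A_j^\top\ell_{j+1}(t)$. Since $A_j\cP_j\subset\cK_{j+1}$, we have $-\im R(t)\in\cP_j^*$. As $\cP_j^*$ is a product, we can treat each factor separately.

For a polyhedral factor with feedback $L$, we have $\ell(t)^\top x=R(t)^\top(x,Lx)$, and the claim follows from admissibility of $L$.

For a linear quadratic factor, the cost-to-go $\Lambda(t)$ is the Schur complement of the lower right block in a matrix $M+tR(t)$. The matrix $\bar M=M-\diag(\Lambda(0),0)$ is positive semi-definite, with a positive definite lower right block. Moreover, $\ell(t)$ is the Schur complement in the complex symmetric matrix
\[
\tilde M=\bar M/t+R(t).
\]
We have $\im\tilde M\preceq0$ and $\im\tilde M_{22}\prec0$, so $\tilde M_{22}$ is invertible. For real $y$ and $\xi=(y,-\tilde M_{22}^{-1}\tilde M_{21}y)$, it holds that $y^\top\ell(t)y=\xi^*\tilde M\xi$. The imaginary part of this number is $\xi^*(\im\tilde M)\xi\le0$. This proves the claim.

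Now let $x\in\cK$ and $f(t)=x^\top g^\pi(\mu+tv)$. By the claim, $(f(t)-f(0))/t$ is a real rational function with non-negative imaginary part in the upper half-plane. Such a function is an affine function with non-negative slope plus a sum of terms $c/(p-t)$ with $c>0$ and $p$ real \cite{Donoghue}. There are no poles in $[-1,1]$, so
\[
f(t)=f(0)+f'(0)t+\sum_i\frac{c_it^2}{1-b_it},\qquad c_i\ge0,\quad|b_i|<1.
\]
Consequently
\[
f(1)+f(-1)-2f(0)=\sum_i\frac{2c_i}{1-b_i^2}\ge\sum_i2c_i=f''(0),
\]
which is \eqref{eq:second}.
\end{proof}

\end{document}
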